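\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\lb}{\lbrace\!\!\lbrace}
\newcommand{\rb}{\rbrace\!\!\rbrace}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\GIP}{\mathrm{GIP}}

\title{Counting Substructures by Pooling Small Subgraphs:\\
Tradeoffs between Number, Size and Encoding Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
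Many Graph Neural Networks (GNNs) encode a collection of subgraphs and pool the results. Tahmasebi, Lim and Jegelka showed that if an encoding takes $s$ values, then counting $k$-node substructures in $n$-node graphs requires about $n^{k/(s-1)}$ encodings. Their bound does not depend on the size of the subgraphs. We ask how many encodings are needed when each is computed from a prescribed set of at most $m$ nodes. The obvious scheme cuts the graph into blocks and reports each block's count digit by digit, using $(n/m)^k m^{k/(s-1)}$ encodings. First, we show that this is not optimal in general: the range of the number reported by a block can be reduced from $m^k$ to $m^{k/2+1}$, and the total stays exact. Second, we prove a matching lower bound. For sum pooling with a linear readout and $m\le 2^{\sqrt{\log n}}$, the optimal number of encodings for every induced $k$-node pattern is
\[
(n/m)^k\, m^{\min\left\{\frac{k}{s-1},\ \frac{k+2}{2s-4}\right\}},
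\]
up to factors polylogarithmic in $n$. Finally, we show that an arbitrary aggregation function is worth at most one additional encoding value.
\end{abstract}

\section{Introduction}

Counts of small substructures are a standard test of the expressive power of Graph Neural Networks (GNNs). Message passing fails this test already for triangles \cite{chen}, and many stronger architectures have been proposed in response. Several of them follow one plan: derive a collection of graphs from the input, encode each of them, and pool the encodings \cite{morris,chen,cotta,esan,osan}. Such a model spends three resources: the number $t$ of derived graphs, their size $m$, and the capacity of an encoding, measured by the number $s$ of values it can take.

Tahmasebi, Lim and Jegelka \cite{tlj} formalized this plan as an \emph{$(s,t)$-good representation} and related two of the three resources. They proved that counting $k$-cliques in $n$-node graphs requires $t=\tilde\Omega(n^{k/(s-1)})$. For $s=2$, listing all $k$-node subgraphs matches their bound. For larger $s$, the bound can be matched by letting the derived graphs depend on the whole input. But the purpose of pooling is to work with \emph{small} subgraphs. What is the tradeoff once their size is taken into account?

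There is a natural guess. Cover all $k$-tuples of nodes by about $(n/m)^k$ blocks of $m$ nodes. Each block has a count between $0$ and $m^k$, and the bound of \cite{tlj}, applied to one block, says that reporting this count takes about $m^{k/(s-1)}$ encodings. One may expect these costs to add up to $(n/m)^k m^{k/(s-1)}$.

We show that the guess is right for edges and wrong for every pattern with at least three nodes, once $s$ is large enough. For triangles, three-bit encodings already refute it. The reason is that a block has $m^k$ tuples but only $m^2$ edges. Hence one fixed sample of its tuples estimates its count within $O(m^{k/2+1})$ for \emph{every} input. The block reports only the error of this estimate, and leaves the sample to other blocks, which do the same in turn. We also prove that the exponent $k/2+1$ cannot be improved, however the subgraphs overlap and whatever the encoders compute.

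Our contributions are as follows (see Table~\ref{tab}).
\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item We give a multilevel pooling scheme that counts any induced $k$-node pattern exactly. It has a smaller exponent than the block scheme when $(k-2)(s-3)>4$.
\item For sum pooling with a linear readout, we prove that the better of the two schemes is optimal up to polylogarithmic factors, for every pattern and every $m\le 2^{\sqrt{\log n}}$.
\item For arbitrary aggregation functions, we prove a lower bound that is tight for edges, and tight up to replacing $s$ by $s+1$ for all other patterns.
\end{itemize}

\begin{table}[t]
\centering
\caption{Number of encodings needed to count a $k$-node pattern, for $m\le 2^{\sqrt{\log n}}$.}
\label{tab}
\vspace{4pt}
\begin{tabular}{lll}
\toprule
 & Aggregation & Number of encodings\\
\midrule
\cite{tlj}, cliques & arbitrary & $\tilde\Omega(n^{k/(s-1)})$\\
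from \cite{lrt}, edges & arbitrary & $\Omega((n/m)^2\log m)$\\
Block scheme & linear readout & $O((n/m)^k m^{k/(s-1)})$\\
\midrule
Corollary~\ref{cor1} & linear readout & $\tilde\Theta((n/m)^k m^{\min\{k/(s-1),\,(k+2)/(2s-4)\}})$\\
Theorem~\ref{th3} & arbitrary & $\tilde\Omega((n/m)^k m^{(k+2)/(2s-2)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\paragraph{Substructure counts.}
Input graphs are simple and have node set $[n]$. We write $G(U)$ for the subgraph induced by $U$, and $C(G;H)$ for the number of sets $U$ with $G(U)\cong H$. Throughout, $H$ is an arbitrary graph with $k$ nodes, $k\ge2$ and $s\ge2$ are fixed, and $k\le m\le n$. Implicit constants depend only on $k$ and $s$. A tilde hides factors $(\log n)^{O(1)}$, and logarithms are in base two.

\paragraph{Pooled representations.}
An $(s,t)$-good representation \cite{tlj} has the form
\begin{equation}\label{eq:good}
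f(G)=\textsc{Aggregate}\big(\lb \psi(G_i): i\in[t]\rb\big).
\end{equation}
Here $G_1,\dots,G_t$ are (possibly attributed) graphs derived from $G$, the encoder $\psi$ takes values in $[s]$, and \textsc{Aggregate} is any function of a multi-set. We call the elements of $[s]$ \emph{symbols}. The representation \emph{counts} $H$ if $f(G)$ determines $C(G;H)$. The lower bound of \cite{tlj} compares the number of multi-sets, at most $(t+1)^{s-1}$, with the number of values of the clique count.

\section{Other Related Works}

\textbf{Subgraphs and GNNs.}
The effect of the subgraph selection on expressive power is studied in \cite{cotta,esan,osan}, with no bound on the capacity of an encoding. Capacity bounds for message passing appear in \cite{loukas}. The set of possible clique counts is studied in \cite{nps}. It has at most $n^k$ elements, so its size alone cannot give a bound beyond $n^{k/(s-1)}$.

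\medskip\noindent\textbf{Computing from local views.}
Cutting a graph into blocks is standard in parallel subgraph counting \cite{sv}, and it is optimal for \emph{listing} triangles \cite{afrati}. The closest lower bound to ours is due to Lecomte, Ramakrishnan and Tan \cite{lrt}. They show that if the Hamming weight of $N$ bits is determined by Boolean functions that each read $M\le N^{1-\Omega(1)}$ bits, then there are $\Omega((N/M)\log M)$ such functions. For edge counting, this gives a logarithmic overhead over the number of blocks. Their outer function knows which inner function produced which value. Pooling discards this information, and we show that the overhead then becomes a power of $m$.

\medskip\noindent\textbf{Techniques.}
Our scheme combines repeated halving from discrepancy theory \cite{matousek} with a telescoping sum, as in multilevel Monte Carlo \cite{giles}. Our lower bound uses measures on small sets that agree on overlaps, as in lower bounds for the Sherali--Adams hierarchy \cite{cmm}. To build them, we prove a masked version of the norm bound for random parity tensors \cite{fk,bv}, and control a Gaussian convolution through the Hamilton--Jacobi equation for its logarithm, an idea used by Brydges and Kennedy \cite{bk}. For nonlinear aggregation, we use the discrepancy bound of Babai, Nisan and Szegedy \cite{bns}, applied to low-degree polynomials in the manner of H\aa stad and Goldmann \cite{hg}.

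\section{Pooling Small Subgraphs}\label{sec:model}

Bounding the number of nodes of $G_i$ in \eqref{eq:good} is not a restriction by itself: the derivation could compute the count and write it into the attributes of one-node graphs. We therefore bound the part of the input from which $G_i$ is derived.

\begin{definition}
An $(s,t)$-good representation is \emph{$(s,t,m)$-good} if there are sets $U_1,\dots,U_t\subseteq[n]$ of size at most $m$, independent of $G$, such that $G_i$ depends only on the adjacencies inside $U_i$.
\end{definition}

The sets may repeat and overlap arbitrarily. The symbol $g_i(G):=\psi(G_i)$ can be any function of the adjacencies inside $U_i$, because we may take $G_i$ to be $G(U_i)$ with attribute $(i,v)$ on node $v$. We call $g_i$ the $i$th \emph{encoder}. In particular, our lower bounds allow node identifiers and unlimited computation. They do not cover selections that depend on the input, such as ego-nets.

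\begin{definition}
A representation counts $H$ \emph{additively} if there are weights $\omega_1,\dots,\omega_s\in\R$ such that $f(G)=\sum_{i=1}^t\omega_{g_i(G)}=C(G;H)$ for all $G$.
\end{definition}

This is sum pooling of symbol embeddings followed by a linear readout. A constant offset is free, since it can be spread over the weights. Let $T_H(n,m,s)$ be the least $t$ for which some $(s,t,m)$-good representation counts $H$, and let $T^+_H(n,m,s)$ be the least $t$ for which one does so additively. Clearly $T_H\le T_H^+$.

\section{Counting Power of Multilevel Pooling}

We first give the intuition. Choose half of the tuples in each block, and estimate the count by twice the count on this half. For a suitable fixed half, the error is $O(m^{k/2+1})$ on all inputs, and the block reports this error. What remains is to count, with weight two, on half of all tuples.

We arrange that these tuples again form complete blocks, which run across the old ones. There are half as many new blocks and each is repeated twice, so the second level costs as much as the first. After $O(\log m)$ levels, so few tuples are left that each can have its own encoder. Their weight is now large, so one symbol is reserved for them.

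\begin{theorem}\label{th1}
For every $H$ with $k$ nodes, $T_H^+(n,m,s)=O\big((n/m)^k m^{k/(s-1)}\big)$. Moreover, if $s\ge3$ and $J\ge1$ is an integer with $m^J\le n$, then
\begin{equation}
T_H^+(n,m,s)=O\Big(J\,m^{k/J}\cdot (n/m)^k\, m^{\frac{k+2}{2s-4}}\Big).
\end{equation}
\end{theorem}

We prove Theorem~\ref{th1} in Appendix~\ref{app1}. If $m\le2^{\sqrt{\log n}}$, we can take $J=\lfloor\log m\rfloor$, and then $Jm^{k/J}=O(\log m)$. The second exponent is smaller than the first exactly when
\[
(k-2)(s-3)>4,
\]
that is, for $s\ge8$ if $k=3$, for $s\ge6$ if $k=4$, for $s\ge 5$ if $k\in\{5,6\}$, and for $s\ge4$ if $k\ge7$. In these cases a constant $J$ already gives an improvement, which is polynomial in $n$ when $m$ is a small power of $n$. The encoders use node identifiers, but the output is exactly $C(G;H)$ and hence permutation invariant.

\section{Information-Theoretic Lower Bounds}

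In this section, we show that Theorem~\ref{th1} leaves little room for improvement.

\subsection{Linear Readouts}

Define $\gamma(k,s):=\min\big\{\frac{k}{s-1},\frac{k+2}{2s-4}\big\}$, where the second term is $+\infty$ for $s=2$.

\begin{theorem}\label{th2}
For every $H$ with $k$ nodes and all $k\le m\le n$,
\begin{equation}
T_H^+(n,m,s)=\tilde\Omega\big((n/m)^k\,m^{\gamma(k,s)}\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor1}
If $m\le2^{\sqrt{\log n}}$, then $T_H^+(n,m,s)=\tilde\Theta\big((n/m)^k m^{\gamma(k,s)}\big)$.
\end{corollary}

Thus the exponent depends on the pattern only through its number of nodes. The proof, in Appendix~\ref{app2}, also explains why there are two regimes. Suppose that a typical $k$-tuple is seen by at most $q$ encoders. The joint effect of its edges on the histogram of symbols is an integer vector of length $O(q)$, and each such vector imposes a linear equation on the weights.

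If these vectors span all $s-1$ dimensions, they determine the weights up to an offset and force them to be small. Reaching a count of order $n^k$ then needs $q^{s-1}=\Omega(m^k)$. If they span fewer dimensions, some weights can be large. In this case we replace the weights by smaller ones that are still correct on typical tuples. The main step is to show that even this weaker task has a price, which gives $q^{s-2}=\tilde\Omega(m^{k/2+1})$.

\subsection{Arbitrary Aggregation Functions}

A general aggregation function has no weights. We show that, when the subgraphs are small, it must nevertheless agree with a linear readout on typical tuples.

\begin{theorem}\label{th3}
There is $\delta=\delta(k,s)>0$ such that, for every $H$ with $k$ nodes and all $k\le m\le n^\delta$,
\begin{equation}
T_H(n,m,s)=\tilde\Omega\Big((n/m)^k\,m^{\frac{k+2}{2s-2}}\Big).
\end{equation}
\end{theorem}

We prove Theorem~\ref{th3} in Appendix~\ref{app3}. Together with Theorem~\ref{th1}, it gives the following.

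\begin{corollary}\label{cor2}
If $m\le2^{\sqrt{\log n}}$, then $T_H^+(n,m,s+1)=\tilde O\big(T_H(n,m,s)\big)$. If $k=2$ and $m\le n^\delta$, then $T_H(n,m,s)=\tilde\Theta\big((n/m)^2m^{2/(s-1)}\big)$.
\end{corollary}

In other words, a linear readout with one more symbol does as well as any aggregation function.

\section{Conclusion}

We determined, up to polylogarithmic factors, how many small subgraphs must be pooled to count a substructure with a linear readout. The costs of individual blocks do not simply add up, because overlapping blocks can correct each other's estimates. Two gaps remain. For $k\ge3$, we locate the optimum for arbitrary aggregation functions only up to one symbol. For $m=n^\alpha$, our bounds for linear readouts may differ by a factor $m^{O(\alpha)}$. It would also be interesting to allow selections that are random or depend on the input.

\appendix

\section{Proof of Theorem \ref{th1}}\label{app1}

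\textbf{Reporting an integer.}
Suppose that an integer in $[0,Z]$, where $Z\ge1$, is determined by the adjacencies among $m$ nodes. Write it with $d$ digits in base $p=\lceil(Z+1)^{1/d}\rceil$. Use a blank symbol of weight $0$ and $d$ symbols of weights $1,p,\dots,p^{d-1}$. Give each digit $p-1$ encoders. The $l$th of them outputs the symbol of that digit if the digit is at least $l$, and the blank otherwise. This adds the integer to the pooled sum, using $O(Z^{1/d})$ encoders.

For a $k$-tuple $v$ of nodes, let $h(v)=1$ if its entries are distinct and induce a copy of $H$, and $h(v)=0$ otherwise. Then $\sum_vh(v)=k!\,C(G;H)$, so it suffices to compute this sum and rescale the weights. Let $a=\lfloor m/k\rfloor$.

\medskip\noindent\textbf{The block scheme.}
Split $[n]$ into $\lceil n/a\rceil$ groups of size at most $a$. For each product of $k$ groups, report the sum of $h$ over it, with $Z=a^k$ and $d=s-1$. This proves the first bound.

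\medskip\noindent\textbf{The multilevel scheme.}
Since $a^J\le n$, we can add dummy nodes so that the node set is $[a]^J\times[b]$ for some $b$, with size $\bar n\le2n$. Set $h=0$ on tuples containing a dummy node. For a $k$-tuple $v$ and $j\in[J]$, let $v^{(j)}\in[a]^k$ list the $j$th coordinates of its entries. A \emph{$j$-block} is a set of $a^k$ tuples obtained by varying $v^{(j)}$ and fixing all other coordinates. There are $(\bar n/a)^k$ $j$-blocks, and each involves at most $ka\le m$ nodes.

On a block, $h$ is a function $[a]^k\to\{0,1\}$. It is determined by saying which of the $ka$ node positions are dummies, and whether each pair of positions is equal, adjacent or neither. Over all graphs and blocks, at most $2^m3^{\binom m2}\le2^{m^2}$ functions therefore occur.

Let $L=\lceil m^{k/J}\rceil\le m^k$ and $D=\lceil kLm^{k/2+1}\rceil$. Assign each element of $[a]^k$ independently and uniformly to one of $L$ classes. For a class $\calR$, put $w=L\cdot 1_{\calR}$. By Hoeffding's inequality, a given class and a given function $h$ violate
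\begin{equation}\label{eq:disc}
\Big|\sum_{u\in[a]^k}h(u)\,(1-w(u))\Big|\le D
\end{equation}
with probability at most $2\exp(-2D^2/(L^2a^k))\le2e^{-2k^2m^2}$. By a union bound, there is an assignment for which \eqref{eq:disc} holds for all $L$ classes and all functions that occur. Fix a smallest class $\calR$, so that $|\calR|\le a^k/L$.

For $0\le j\le J$, let $\Sigma_j=\sum_vh(v)\prod_{i\le j}w(v^{(i)})$. Then
\begin{equation}
k!\,C(G;H)=\Sigma_0=\sum_{j=1}^J(\Sigma_{j-1}-\Sigma_j)+\Sigma_J .
\end{equation}
Call a $j$-block \emph{active} if its tuples satisfy $v^{(i)}\in\calR$ for all $i<j$. At most $(\bar n/a)^kL^{1-j}$ $j$-blocks are active, and
\[
\Sigma_{j-1}-\Sigma_j=L^{j-1}\sum_{\text{active $j$-blocks }B}\Delta_B,
\qquad \Delta_B=\sum_{v\in B}h(v)\big(1-w(v^{(j)})\big).
\]
By \eqref{eq:disc}, $\Delta_B+D$ is an integer in $[0,2D]$. Report it $L^{j-1}$ times, with $d=s-2$ digits. All levels use the same symbols, and the shifts by $D$ add up to a constant. In total this takes $O(J(n/m)^kD^{1/(s-2)})$ encoders.

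Finally, at most $\bar n^k/L^J\le(2n/m)^k$ tuples have $v^{(i)}\in\calR$ for all $i\le J$. Give each of them an encoder that outputs a last symbol, of weight $L^J$, if $h(v)=1$, and the blank otherwise. This adds $\Sigma_J$. We have used $s$ symbols, and $D^{1/(s-2)}=O(m^{k/J}m^{(k+2)/(2s-4)})$, so the second bound follows. \qed

\section{Proof of Theorem \ref{th2}}\label{app2}

\subsection{Preliminaries}\label{sec:pre}

We may assume that $n$ is large. Fix an $(s,t,m)$-good representation, and write $r=k-1$, $d=s-1$ and $C_H=C(\cdot\,;H)$. Let $\Phi(G)\in\Z^d$ be the histogram of the symbols $1,\dots,d$ among $g_1(G),\dots,g_t(G)$. It determines the multi-set in \eqref{eq:good}.

We describe a graph by variables $x_e\in\{\pm1\}$, with $x_e=1$ if the pair $e$ is an edge, and write $\partial_eF=F|_{x_e=1}-F|_{x_e=-1}$. Fix disjoint sets $\calV_0,\dots,\calV_r\subseteq[n]$ of size $\nu=\lfloor n/k\rfloor$.

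\begin{definition}
A \emph{star} is a tuple $S=(v_0,\dots,v_r)\in\calV_0\times\dots\times\calV_r$. Its edges are the pairs $v_0v_1,\dots,v_0v_r$, and $\partial_S=\partial_{v_0v_1}\cdots\partial_{v_0v_r}$. Its \emph{load} is the number of $i$ for which $U_i$ contains all nodes of $S$.
\end{definition}

There are $N=\nu^k$ stars, and their total load is at most $tm^k$. Put
\begin{equation}\label{eq:q}
q=4tm^k/N,\qquad\text{so that}\qquad t=\Theta\big(q\,(n/m)^k\big),
\end{equation}
and call a star \emph{light} if its load is at most $q$. At least $3N/4$ stars are light.

If $U$ misses a node of $S$, then $\partial_S$ annihilates every function of the adjacencies inside $U$. Hence $\|\partial_S\Phi(G)\|_\infty\le2^rq$ for light $S$. For the same reason, $\partial_SC_H(G)$ is an integer of absolute value at most $2^r$ that depends only on the pairs among $v_1,\dots,v_r$.

Let $\chi_S=\prod_{1\le i<j\le r}x_{v_iv_j}$. For uniformly random signs on these pairs,
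\begin{equation}\label{eq:sigma}
\E[\chi_S\,\partial_SC_H]=2^{-\binom r2}\sum_{x\,\cong\,H}\ \prod_ex_e=:\sigma\ne0,
\end{equation}
where $x$ ranges over the copies of $H$ on the $k$ nodes of $S$, and $e$ over all pairs of these nodes. Indeed, all copies have the same number of edges, so all terms have the same sign. The constant $\sigma$ does not depend on $S$.

We say that a graph \emph{lives on} $\calV'\subseteq[n]$ if all nodes outside $\calV'$ are isolated. The main step is the following claim, which we prove in Appendix~\ref{sec:main}.

\begin{claim}\label{cl:main}
Let $\calL$ be a family of at least $N/2$ stars with all nodes in $\calV'$. Let $F=\sum_iF_i$, where each $F_i$ is a real function of the adjacencies among at most $m$ nodes. Suppose that $\partial_SF(G)=\partial_SC_H(G)$ for all $S\in\calL$ and all $G$ that live on $\calV'$. Then
\[
\sum_i\|F_i\|_\infty=\tilde\Omega\big(n^km^{1-k/2}\big).
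\]
\end{claim}

\begin{proposition}\label{prop}
Let $\calL$ be a family of at least $N/2$ light stars with all nodes in $\calV'$. Suppose that $\lambda\in\R^d$ satisfies
\begin{equation}\label{eq:lin}
\langle\lambda,\partial_S\Phi(G)\rangle=\partial_SC_H(G)\quad\text{for all $S\in\calL$ and all $G$ that live on $\calV'$.}
\end{equation}
Let $\rho$ be the dimension of the span of these vectors $\partial_S\Phi(G)$. Then $1\le\rho\le d$, the system \eqref{eq:lin} has a solution $\lambda'$ with $\|\lambda'\|_\infty=O(q^{\rho-1})$, and $q^\rho=\tilde\Omega(m^{k/2+1})$.
\end{proposition}

\begin{proof}
By \eqref{eq:sigma}, the right side of \eqref{eq:lin} is not always zero, so $\rho\ge1$. Choose $\rho$ independent equations, and $\rho$ coordinates on which their matrix is invertible. Solve these equations with the other coordinates set to zero. The solution $\lambda'$ agrees with $\lambda$ on the span, so it satisfies all of \eqref{eq:lin}. The determinant is a nonzero integer, so Cramer's rule gives $\|\lambda'\|_\infty\le\rho!\,2^{r\rho}q^{\rho-1}$.

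The function $\langle\lambda',\Phi\rangle$ is a sum of $t$ functions of at most $m$ nodes, each bounded by $\|\lambda'\|_\infty$. Claim~\ref{cl:main} gives $tq^{\rho-1}=\tilde\Omega(n^km^{1-k/2})$, and we conclude by \eqref{eq:q}.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

For an additive representation, $C_H=t\omega_s+\langle\lambda,\Phi\rangle$ with $\lambda_j=\omega_j-\omega_s$. So Proposition~\ref{prop} applies with $\calV'=[n]$ and with all light stars.

If $\rho\le d-1=s-2$, then $q=\tilde\Omega(m^{(k+2)/(2s-4)})$.

If $\rho=d$, then \eqref{eq:lin} has a unique solution, so $\|\lambda\|_\infty=O(q^{d-1})$. The function $C_H$ vanishes on the empty graph or on the complete graph, and its average over all graphs is $\Omega(n^k)$. Any two of its values differ by at most $2t\|\lambda\|_\infty$. Hence $tq^{d-1}=\Omega(n^k)$, that is, $q=\Omega(m^{k/(s-1)})$.

In both cases, \eqref{eq:q} gives the theorem. \qed

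\subsection{Proof of Claim \ref{cl:main}}\label{sec:main}

We construct a linear functional that vanishes on $F-C_H$, is large on $C_H$, and is bounded on functions of $m$ nodes. We need two more claims, whose proofs follow in Appendix~\ref{sec:aux}. Below, $|\cdot|$ is the Euclidean norm on $\CC^M$, the form $\langle\theta,\theta'\rangle=\sum_j\theta_j\theta'_j$ is bilinear, and $\calT(\ell)=\{\theta\in\CC^M:|\im\theta|\le\ell\}$.

\begin{claim}\label{cl:tensor}
Fix $r\ge1$ and $c>0$. Let $A_1,\dots,A_r\subseteq[n]$ be disjoint, let $w:A_1\times\dots\times A_r\to[-1,1]$, and let $y_e$ be independent uniform signs on pairs. Define
\[
W(\theta^1,\dots,\theta^r)=\sum_{v_1,\dots,v_r}w(v_1,\dots,v_r)\prod_{i<j}y_{v_iv_j}\prod_j\theta^j_{v_j}.
\]
There is $K=(\log n)^{O_{r,c}(1)}$ such that the following holds with probability at least $1-n^{-c}$: for all $\ell\in[n]$ and all real vectors $\theta^j$ with at most $\ell$ nonzero entries each, $|W(\theta^1,\dots,\theta^r)|\le K\sqrt\ell\,\prod_j|\theta^j|$.
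\end{claim}

\begin{claim}\label{cl:density}
Let $M\le m$ and $R=20\sqrt m$. Let $Q$ be an entire function on $\CC^M$ with $Q(0)=0$, with $Q(-\xi)=\overline{Q(\xi)}$ for real $\xi$, and with $|Q|\le R^2/8$ on $\calT(3R)$. Then there is $p:\R^M\to\R$ with $\|p\|_1\le1+2e^{-50m}$ and
\[
\int e^{i\langle\xi,z\rangle}p(z)\,dz=e^{-|\xi|^2/2+Q(\xi)}\qquad\text{for all }\xi\in\R^M .
\]
\end{claim}

\noindent\textbf{Fixing the background.}
Let $A_j=\calV_j\cap\calV'$ and $A=A_1\cup\dots\cup A_r$. The pairs between $A_0$ and $A$ remain free variables. Give independent uniform signs to the pairs between $A_i$ and $A_j$ for $1\le i<j\le r$, and let all other pairs be non-edges. For $v\in A_0$ and $\theta\in\CC^A$, define
\[
W_v(\theta)=\sum_{S=(v,v_1,\dots,v_r)\in\calL}\chi_S\,\theta_{v_1}\cdots\theta_{v_r},
\qquad\text{and let}\qquad Y=\sum_{S\in\calL}\chi_S\,\partial_SC_H .
\]
By \eqref{eq:sigma}, $\E Y=\sigma|\calL|$. Since $|Y|\le2^r|\calL|$, we have $|Y|\ge|\sigma||\calL|/2$ with probability at least $2^{-r-1}|\sigma|$. Apply Claim~\ref{cl:tensor} with $c=2$ to each $W_v$, and split complex vectors into real and imaginary parts. For large $n$, we can therefore fix the signs so that $|Y|=\Omega(n^k)$ and, for some $1\le K\le(\log n)^{O(1)}$,
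\begin{equation}\label{eq:W}
|W_v(\theta)|\le K\sqrt m\,|\theta|^r\quad\text{for all $v\in A_0$ and all $\theta\in\CC^A$ with at most $m$ nonzero entries.}
\end{equation}
From now on, $F$, $F_i$ and $C_H$ are multilinear polynomials in the free variables.

\medskip\noindent\textbf{The functional.}
Let $R=20\sqrt m$ and $\epsilon=c_0K^{-1}m^{-(r-1)/2}$, where $c_0\in(0,1)$ is a small constant. Put
\[
Q_v(\theta)=\epsilon\,i^r\,W_v(\theta)\,e^{-\langle\theta,\theta\rangle/R^2}.
\]
On $\calT(3R)$ we have $\operatorname{Re}\langle\theta,\theta\rangle\ge|\theta|^2-18R^2$. If $\theta$ also has at most $m$ nonzero entries, then \eqref{eq:W} gives
\[
|Q_v(\theta)|\le\epsilon K\sqrt m\,|\theta|^re^{18-|\theta|^2/R^2}=O(\epsilon K\sqrt m\,R^r)=O(c_0R^2).
\]
So for small $c_0$, the restriction of $Q_v$ to any set of at most $m$ coordinates satisfies the assumptions of Claim~\ref{cl:density}.

For a multilinear polynomial $P$ in the free variables, substitute $x_e=\sin z_e$ and expand
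\[
P(\sin z)=\sum_\xi\hat P(\xi)e^{i\langle\xi,z\rangle},\qquad \xi\in\{-1,0,1\}^{A_0\times A}.
\]
Writing $\xi_v$ for the row of $\xi$ at $v\in A_0$, define
\begin{equation}
\mu(P)=\sum_\xi\hat P(\xi)\,e^{-|\xi|^2/2}\Big(\exp\Big(\sum_{v\in A_0}Q_v(\xi_v)\Big)-1\Big).
\end{equation}
This linear functional has three properties.

\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item \emph{If a set $E$ of free pairs does not contain the edge set of any star in $\calL$, then $\mu(\prod_{e\in E}x_e)=0$.} All frequencies $\xi$ of this monomial are supported on $E$, so $W_v(\xi_v)=0$ for every $v$.

\item \emph{If $E$ is the edge set of $S\in\calL$, then $\mu(\prod_{e\in E}x_e)=\epsilon'\chi_S$, where $\epsilon'=\Theta(\epsilon)$ does not depend on $S$.} The frequencies are the $\xi\in\{\pm1\}^E$, with coefficients $(2i)^{-r}\prod_e\xi_e$. With $\epsilon_1=\epsilon e^{-r/R^2}$, the value of $\mu$ is $e^{-r/2}i^{-r}\sinh(i^r\epsilon_1\chi_S)$. This is $\chi_Se^{-r/2}\sinh\epsilon_1$ for even $r$, and $\chi_Se^{-r/2}\sin\epsilon_1$ for odd $r$.

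\item \emph{If $P$ depends only on pairs inside a set $U$ of at most $m$ nodes, then $|\mu(P)|\le3\|P\|_\infty$.} For $v\in U\cap A_0$, let $p_v$ be the function given by Claim~\ref{cl:density} for the restriction of $Q_v$ to $U\cap A$. With $\phi$ the standard Gaussian density,
\[
\mu(P)=\int P(\sin z)\Big(\prod_{v\in U\cap A_0}p_v(z_v)-\phi(z)\Big)dz .
\]
Multilinearity gives $|P(\sin z)|\le\|P\|_\infty$, and $(1+2e^{-50m})^m+1\le3$.
\end{enumerate}

\noindent\textbf{Applying the functional.}
For $S\in\calL$ we have $\partial_S(F-C_H)=0$, so no monomial of $F-C_H$ contains all edges of $S$. By (i), $\mu(F)=\mu(C_H)$. Each monomial of $C_H$ involves at most $k$ nodes. If it contains the edges of a star $S$, it therefore contains no other free pair, and its coefficient is $2^{-r}\partial_SC_H$. By (i) and (ii), $\mu(C_H)=2^{-r}\epsilon'Y$. Now (iii) gives
\[
3\sum_i\|F_i\|_\infty\ \ge\ |\mu(F)|=2^{-r}\epsilon'|Y|=\tilde\Omega\big(n^km^{-(r-1)/2}\big),
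\]
and $(r-1)/2=k/2-1$. \qed

\subsection{Proofs of Claims \ref{cl:tensor} and \ref{cl:density}}\label{sec:aux}

\textit{Proof of Claim \ref{cl:tensor}.}
Without the mask $w$, bounds of this kind are due to \cite{fk,bv}. We use induction on $r$. For $r=1$, the claim holds with $K=1$ by the Cauchy--Schwarz inequality. For $r\ge2$, write
\[
W=\sum_{b\in A_r}\theta^r_b\;W^b(\theta^1\circ y_b,\dots,\theta^{r-1}\circ y_b),
\]
where $W^b$ is the form of order $r-1$ with mask $w(\cdot,b)$, and $(\theta\circ y_b)_a=\theta_ay_{ab}$. With probability at least $1-n^{-c-1}$, all $W^b$ satisfy the conclusion with some polylogarithmic $K'$. Fix the signs among $A_1,\dots,A_{r-1}$ so that this holds.

First consider fixed nonzero vectors $\theta^j$ with entries in $\{0,\pm1\}$ and support sizes $\ell_j\le\ell$. By symmetry, assume that $\ell_1$ is the largest of $\ell_1,\dots,\ell_{r-1}$. Condition on all signs except those between $A_1$ and $A_r$. Then $W=\sum_{a,b}\alpha_{ab}y_{ab}$, where $a$ and $b$ range over the supports of $\theta^1$ and $\theta^r$. Apply the bound on $W^b$ with an arbitrary unit vector on the support of $\theta^1$ as its first argument. This gives $\sum_a\alpha_{ab}^2\le K'^2\ell_1\cdot\ell_2\cdots\ell_{r-1}$ for each $b$, and hence
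\[
\sum_{a,b}\alpha_{ab}^2\le K'^2\prod_{j=1}^r|\theta^j|^2 .
\]
By Hoeffding's inequality, $|W|>\tau K'\prod_j|\theta^j|$ has probability at most $2e^{-\tau^2/2}$. There are at most $(2n+1)^{r\ell}$ such tuples of vectors. With $\tau$ a large constant multiple of $\sqrt{\ell\log n}$, a union bound over all tuples and all $\ell$ has failure probability at most $n^{-c-1}$.

A general real vector satisfies $\theta=\int_0^\infty\theta_{(u)}\,du$, where $\theta_{(u)}$ has entries $\operatorname{sign}(\theta_a)1\{|\theta_a|>u\}$. If $\theta^*_1\ge\theta^*_2\ge\cdots$ are the absolute values of its entries, then
\[
\int_0^\infty|\theta_{(u)}|\,du=\sum_j\theta_j^*\big(\sqrt j-\sqrt{j-1}\big)\le|\theta|\sqrt{1+\ln n}.
\]
By multilinearity, the bound extends to all vectors at the cost of a factor $(1+\ln n)^{r/2}$. \qed

\medskip\noindent\textit{Proof of Claim \ref{cl:density}.}
Let $\beta$ be a standard Brownian motion in $\R^M$, and put
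\[
u(\tau,\theta)=\E\,e^{Q(\theta+\beta_\tau)},\qquad 0\le\tau\le1 .
\]
We first show that $u(1,\cdot)$ has no zero on $\calT(R)$.

The function $u$ is holomorphic in $\theta$ and bounded in the interior of $\calT(3R)$, and $\partial_\tau u=\frac12\Delta u$, where $\Delta=\sum_j\partial_{\theta_j}^2$. By Cauchy's estimates, each $\theta$-derivative of $u$ is bounded on $[0,1]\times\calT(2R)$. So $u$ and $\nabla u$ are Lipschitz there. Also $|\nabla Q|\le R/8$ on $\calT(2R)$. Consider the convex sets
\[
\Omega_T=\{(\tau,\theta):0\le\tau\le T,\ |\im\theta|\le(2-\tau)R\},
\]
and call $T\in[0,1]$ \emph{safe} if $|u|\ge\frac12e^{-R^2/4}$ and $|\nabla u|\le\frac R2|u|$ on $\Omega_T$. The safe times form a closed interval containing $0$. We show that a safe $T$ satisfies the stronger bounds
\begin{equation}\label{eq:strong}
|u|\ge e^{-R^2/4}\quad\text{and}\quad|\nabla u|\le\tfrac R8|u|\quad\text{on }\Omega_T .
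\end{equation}
By the Lipschitz property, slightly larger times are then safe as well, and hence $T=1$ is safe.

Let $T$ be safe. On $\Omega_T$, write $u=e^\Lambda$ with $\Lambda(0,\cdot)=Q$, and let $b=\nabla\Lambda$. Then $b$ is Lipschitz, $|b|\le R/2$, and
\[
\partial_\tau\Lambda=\tfrac12\Delta\Lambda+\tfrac12\langle b,b\rangle,\qquad
\partial_\tau b=\tfrac12\Delta b+\langle b,\nabla\rangle b .
\]
Fix $(\tau,\theta)\in\Omega_T$, and solve $dX_h=d\beta_h+b(\tau-h,X_h)\,dh$ for $0\le h\le\tau$, with $X_0=\theta$. Since $\beta$ is real, $\im X_h$ moves at speed at most $R/2$, so $(\tau-h,X_h)$ stays in $\Omega_T$. By It\^o's formula and the second equation, $b(\tau-h,X_h)$ is a bounded martingale. Thus $b(\tau,\theta)=\E\,\nabla Q(X_\tau)$, and $|b|\le R/8$ on $\Omega_T$. It\^o's formula and the first equation now give
\[
\Lambda(\tau,\theta)=\E\,Q(\theta+\beta_\tau)+\frac12\int_0^\tau\E\,\langle b,b\rangle(\tau-h,\theta+\beta_h)\,dh .
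\]
So $|\Lambda|\le R^2/8+R^2/128\le R^2/4$. This proves \eqref{eq:strong}.

Now define
\[
p(z)=(2\pi)^{-M}\int_{\R^M}e^{-i\langle\xi,z\rangle-\langle\xi,\xi\rangle/2+Q(\xi)}\,d\xi .
\]
This function is continuous, and it is real by the symmetry of $Q$. We may shift the contour from $\xi$ to $\xi-i\eta$ for any real $\eta$ with $|\eta|\le R$.

For $|z|\le R$, the choice $\eta=z$ gives $p(z)=(2\pi)^{-M/2}e^{-|z|^2/2}u(1,-iz)\ne0$. So $p$ has constant sign on this ball. For $|z|>R$, the choice $\eta=Rz/|z|$ gives
\[
|p(z)|\le e^{-R|z|+R^2/2+R^2/8}\le e^{-R^2/8-5\|z\|_1},
\]
because $R|z|\ge\frac34R^2+\frac14R|z|$ and $\frac14R|z|\ge5\|z\|_1$. The integral of $|p|$ outside the ball is thus at most $e^{-R^2/8}=e^{-50m}$. Fourier inversion gives the stated transform, and in particular $\int p=1$. Therefore $\|p\|_1\le1+2e^{-50m}$. \qed

\section{Proof of Theorem \ref{th3}}\label{app3}

We keep the notation of Appendix~\ref{sec:pre}, and assume only that $\Phi(G)$ determines $C_H(G)$. If $q>m^k$, then $t=\Omega(n^k)$ and we are done. So let $q\le m^k$.

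\begin{claim}\label{cl:lin}
If $m\le n^\delta$ for a small enough $\delta=\delta(k,s)$ and $n$ is large, then there are $\calV'$, $\calL$ and $\lambda$ that satisfy the assumptions of Proposition~\ref{prop}.
\end{claim}

Given the claim, Proposition~\ref{prop} and $\rho\le s-1$ yield $q=\tilde\Omega(m^{(k+2)/(2s-2)})$. By \eqref{eq:q}, this is the theorem.

To prove the claim, we use the following result of \cite{bns}. For $u\in\{0,1\}^{B\times r}$, let $\GIP(u)=\sum_{b=1}^B\prod_{l=1}^ru_{b,l}$. If each $\pi_l:\{0,1\}^{B\times r}\to\{0,1\}$ does not depend on the $l$th column, then
\begin{equation}\label{eq:bns}
\Big|\E_u\,(-1)^{\GIP(u)}\prod_{l=1}^r\pi_l(u)\Big|\le e^{-\Omega(B/4^{r})} .
\end{equation}
(For $r=1$, the left side is zero.)

\medskip\noindent\textit{Proof of Claim \ref{cl:lin}.}
\textbf{Discarding atypical stars.}
For a light star $S$, let $D(S)$ consist of the nodes of $S$ and of all sets $U_i$ that contain $S$. Then $|D(S)|\le k+qm=m^{O(1)}$. Call a node a \emph{hub} if it lies in $D(S)$ for more than $N/\sqrt n$ light stars. There are at most $m^{O(1)}\sqrt n$ hubs, so at most $N/8$ stars contain one. Let $\calV'$ be the set of non-hubs, and call the light stars inside $\calV'$ \emph{candidates}. There are at least $5N/8$ candidates.

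A \emph{type} of a candidate $S$ is a pair $(\partial_S\Phi(G),\partial_SC_H(G))\in\Z^d\times\Z$, where $G$ lives on $\calV'$. This pair depends only on the adjacencies inside $D(S)\cap\calV'$. The number $P$ of possible types is $m^{O(1)}$. Call a type \emph{common} if at least $N/(8P)$ candidates have it, and let $\calL$ be the set of candidates all of whose types are common. Then $|\calL|\ge N/2$.

It suffices to find $\lambda$ with $\langle\lambda,z\rangle=\kappa$ for every common type $(z,\kappa)$. Suppose that there is none. Choose common types whose vectors $z$ form a basis of the span of all such vectors, and fit $\lambda$ to them. Some other common type is not fitted. Expressing its vector in the basis by Cramer's rule, we obtain common types $(z_j,\kappa_j)$ and integers $a_j$ with
\begin{equation}\label{eq:rel}
\sum_ja_jz_j=0,\qquad \alpha:=\sum_ja_j\kappa_j\ne0,\qquad \sum_j|a_j|=m^{O(1)} .
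\end{equation}

\medskip\noindent\textbf{Choosing stars that barely interact.}
Let $B=\lceil\log^2n\rceil$. We form $B$ \emph{bundles}, each with $|a_j|$ candidates of type $(z_j,\kappa_j)$ for every $j$. This is $I=m^{O(1)}B$ stars in total. Choose each independently and uniformly among the candidates that have the required type. We show that, with positive probability,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the sets $D(S)\cap\calV'$ of the chosen stars are pairwise disjoint, and
\item no $U_i$ contains more than $k$ nodes of the chosen stars.
\end{enumerate}
A given non-hub lies in $D(S)$, for one chosen $S$, with probability at most $8P/\sqrt n$. So (a) fails with probability at most $I^2(k+qm)\,8P/\sqrt n$.

For (b), fix $k+1$ of the $kI$ node positions. They belong to at most $k+1$ stars, and the law of each star is at most $8P$ times the uniform law on all stars. So these positions all fall in a given $U_i$ with probability at most $(8Pm/\nu)^{k+1}$. Since $t\le\nu^k$ by \eqref{eq:q}, (b) fails with probability at most $(8PmkI)^{k+1}/\nu$. Both bounds tend to zero if $\delta$ is small. Fix a choice that satisfies (a) and (b).

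\medskip\noindent\textbf{A family of graphs that cannot be counted.}
For $u\in\{0,1\}^{B\times r}$, build a graph $G_u$ as follows. On each set $D(S)\cap\calV'$, place adjacencies that realize the required type of $S$, and add no other edges. This is possible by (a). Then overwrite the edges of the chosen stars. The $l$th edge of a star in bundle $b$ is present if and only if $u_{b,l}=1$, with one exception: if the type of the star has $a_j<0$, its first edge is present if and only if $u_{b,1}=0$.

The edges of the chosen stars form a forest whose components have $k$ nodes. So a set with at most $k$ nodes of this forest either contains one whole star and no other node of the forest, or contains at most $k-2=r-1$ of its edges. By (b), this applies to every $U_i$.

View $\Phi(G_u)$ as a vector of multilinear polynomials in $u$. Encoders of the second kind contribute terms of degree at most $r-1$. An encoder that contains a star of bundle $b$ depends only on $u_{b,1},\dots,u_{b,r}$. Together, these encoders give the monomial $\prod_lu_{b,l}$ the coefficient $\sum_ja_jz_j=0$. Hence $\Phi(G_u)$ has degree at most $r-1$. The same argument applies to $C_H$, which is a sum over $k$-node sets, but there the coefficient is $\alpha$. Therefore
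\[
\Psi(u)=\big(\Phi(G_u),\ C_H(G_u)-\alpha\,\GIP(u)\big)
\]
has degree at most $r-1$. Since $\Phi$ determines $C_H$ and $\alpha\neq0$, the value $\Psi(u)$ determines $\GIP(u)$.

The coefficients of $\Psi$ are integers of size $n^{O(1)}$, and each monomial misses some column of $u$. So $\Psi=\Psi_1+\dots+\Psi_r$, where $\Psi_l$ does not depend on column $l$ and takes $n^{O(1)}$ values. Some value $(c_1,\dots,c_r)$ of $(\Psi_1,\dots,\Psi_r)$ is taken on a fraction $n^{-O(1)}$ of all $u$, and $\GIP$ is constant on these $u$. With $\pi_l=1\{\Psi_l=c_l\}$, inequality \eqref{eq:bns} gives $n^{-O(1)}\le e^{-\Omega(\log^2n)}$. This is false for large $n$, so $\lambda$ exists. \qed

\end{document}
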